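# Sharp Worst-Case Length of Open-Loop Control Strategies for Positive Monotone Systems with a Disturbance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an eventually periodic open-loop control sequence must be to enforce a temporal logic specification on an $n$-dimensional positive monotone system with a maximal disturbance. The specification favors small states. We assume that a bounded run satisfies it when the disturbance adds an extra $\epsilon$ to every state component at every step. For bounded-global signal temporal logic formulas of horizon $h$, Sadraddini and Belta bounded the length by $O(\epsilon^{-n(h+1)})$. We lower this to $O(\epsilon^{-(n-1)})$, with a constant depending on the formula, and find the exact worst-case period for invariance of a cube. For $n\ge2$, we determine the worst-case order of both length and period for every nonempty $\omega$-regular specification that favors small states. The exponent is $0$, $n-1$ or $n$, according to the class of the specification. For safety, the exponent $n-1$ remains optimal for one fixed system with a compact control set. In contrast, a fixed switched positive affine system with finitely many modes and positive offsets needs only period $\epsilon^{-o(1)}$.

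## I. Introduction

Temporal logic expresses requirements over infinite time, such as permanent absence of congestion in a road network. An optimization solver, however, returns a finite object. A common approach is to search for a *lasso*, which is an initial control segment followed by a segment repeated forever, and to increase its length until the search succeeds. A failed search is informative only if we know how long a lasso may have to be.

Sadraddini and Belta [1] gave such a bound for positive monotone systems with a maximal disturbance. They considered signal temporal logic (STL) formulas $\varphi_b\wedge\mathbf G_{[\Delta,\infty)}\varphi_g$ that favor small states, where $\varphi_b$ and $\varphi_g$ have bounded horizons. Suppose that some policy enforces the formula when the disturbance is enlarged to add $\epsilon$ to every state component. Their Theorem 4 then provides a lasso for the original system of length $O(\epsilon^{-n(h+1)})$, where $n$ is the dimension and $h$ is the horizon of $\varphi_g$. In their traffic case study, the exponent is 212.

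In this paper, we determine the correct exponent. We keep the monotonicity, maximal disturbance and boundedness assumptions of [1], and make four contributions.

1. We replace $n(h+1)$ by $n-1$ (Corollary 1). For invariance of a cube, our bound on the period is attained exactly. The horizon contributes a factor exponential in $h$, which is unavoidable (Theorem 3).
2. We extend the result to all $\omega$-regular specifications that favor small states. For $n\ge2$, we find the worst-case order of length and period for each nonempty one (Theorem 4). In particular, length $O(\epsilon^{-(n-1)})$ always suffices if and only if the specification is a safety property.
3. For safety with continuous dynamics and a compact control set, the margin is needed in only $n-1$ components. A margin in $n-2$ components is not enough (Theorem 2 and Example 1).
4. We study one fixed system whose disturbance approaches a critical level. The exponent $n-1$ is still optimal, and piecewise affine systems can require exponents arbitrarily close to $n-2$ (Theorem 5). For concave dynamics with finitely many controls and a positive offset, safety needs only period $\epsilon^{-o(1)}$ in every dimension (Theorem 6).

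Sec. II gives the background and Sec. III states the problem. Upper and lower bounds are proved in Sec. IV and Sec. V. Fixed systems are treated in Sec. VI and traffic networks in Sec. VII.

### Related Work

Repetitive controls for invariance of monotone systems were introduced in [2]. Saoud and Arcak [3] generalized them to other classes of monotone systems, and [4] builds safety certificates from trajectories. Finite abstractions for specifications that favor small states appear in [5]. Completeness of abstractions is studied in [6] up to a perturbation, and in [7] for monotone systems. We are not aware of any improvement of the length bound in [1], or of a matching lower bound.

Our basic upper bound combines known ingredients. Rounding to a grid is standard in [5]–[7]. Invariant sets of monotone systems are represented by their maximal elements in [8], and Sonmez et al. [9] exploit the fact that a grid of side $N$ has only $O(N^{n-1})$ such elements. The size of a largest antichain also governs the periods of autonomous monotone maps on finite grids [10] and the memory needed in safety games [11]. Our main additions are the matching lower bounds, the classification of specifications, and the results on fixed systems.

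The constructions place arbitrary dynamics on an unordered set, an idea due to Smale [12] and used for discrete systems in [10]. The encoding of stacks by affine maps follows [13], and its behavior under perturbation was studied in [14]. Theorem 6 rests on a counting argument of Bressaud and Quas [15], whose result Morris [16] applied to the joint spectral radius.

## II. Preliminaries

### A. Notation

We write $x_{[i]}$ for the $i$th component of $x$, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the componentwise order. Let $L(x)=\{y\in\mathbb R^n_+:y\preceq x\}$. A *lower set* contains $L(x)$ whenever it contains $x$. An *antichain* is a set of pairwise incomparable points. We also use
$$e(x,y)=\max\{0,\ \max_i(x_{[i]}-y_{[i]})\}.$$

Let $M_n(N)$ be the largest size of an antichain in $\{1,\dots,N\}^n$. It equals the middle coefficient of $(1+s+\dots+s^{N-1})^n$ [17]. We only need
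$$N^{n-1}/n\le M_n(N)\le N^{n-1}. \tag{1}$$
These bounds hold because the grid is a union of $N^{n-1}$ chains, and also of at most $nN$ antichains of constant coordinate sum.

### B. Specifications

Each of $n_\pi$ atomic propositions is interpreted as a closed lower set, for example a predicate $c^Tx\le b$ with $c\succeq0$. The *label* $\ell(x)$ is the set of propositions true at $x$. Thus $x'\preceq x$ implies $\ell(x')\supseteq\ell(x)$.

**Definition 1.** A *specification* is an $\omega$-regular set $\Phi$ of infinite words of labels such that enlarging the letters of a word in $\Phi$ gives a word in $\Phi$. A state sequence *satisfies* $\Phi$ if its word of labels is in $\Phi$.

Every negation-free discrete-time STL formula over these propositions defines a specification. We write $\mathbf G$ (always) and $\mathbf F$ (eventually) without a subscript when the interval is $[0,\infty)$.

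An automaton has a finite state set $Q$, initial states, and transitions $q\xrightarrow{\sigma}q'$. It may be nondeterministic. A *safety automaton* accepts every infinite run from an initial state. Given $Q'\subseteq Q$, a *Büchi automaton* accepts the runs that visit $Q'$ infinitely often, and a *co-Büchi automaton* accepts those that eventually stay in $Q'$.

Following [18], $\Phi$ is a *safety* property if it is closed in the product topology and a *guarantee* property if it is open. It is a *persistence* property if a deterministic co-Büchi automaton accepts it. We use the following facts [19], [20].

- **(F1)** The $\omega$-regular languages are those accepted by Büchi automata. They are closed under Boolean operations and topological closure. Every nonempty one contains an eventually periodic word.
- **(F2)** An $\omega$-regular safety property is accepted by a safety automaton. The $\omega$-regular safety and guarantee properties are persistence properties.
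- **(F3)** If $\Phi$ is $\omega$-regular and not a persistence property, there are finite words $\alpha,\beta,\gamma$, with $\beta,\gamma$ nonempty, such that a word $\alpha v_1v_2\cdots$ with all $v_i\in\{\beta,\gamma\}$ is in $\Phi$ exactly when infinitely many $v_i$ equal $\gamma$. This is Landweber's loop criterion applied to the complement of $\Phi$.

## III. Problem Statement and Approach

Consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad w_t\in\mathcal W,$$
where $\mathcal X\subseteq\mathbb R^n_+$ is a lower set and $f$ takes values in $\mathcal X$.

**Assumption 1.** The map $f$ is monotone in $x$ with respect to $\preceq$. There is $w^*\in\mathcal W$ such that $f(x,u,w)\preceq f^*(x,u):=f(x,u,w^*)$ for all $x,u$ and all $w\in\mathcal W$.

As in [1], we compare the system with a perturbed one, $f_p(x,u)=f(x,u,w_p^*)$, whose larger disturbance $w_p^*$ satisfies
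$$f^*(x,u)+\epsilon\mathbf 1\preceq f_p(x,u)\qquad\text{for all }x,u. \tag{2}$$

**Definition 2.** Let $0<\epsilon<a$. A *witness* from $x_0$ is a run $x_{t+1}=f_p(x_t,u_t)$ that satisfies $\Phi$ and has $x_t\preceq a\mathbf 1$ for all $t\ge1$.

If $\mathcal X\subseteq[0,a]^n$, any policy that enforces $\Phi$ under the enlarged disturbances produces a witness. This includes history-dependent feedback policies. Hence the hypothesis of [1, Theorem 4] supplies a witness.

**Definition 3.** A control sequence is *correct* from $x_0$ if its runs satisfy $\Phi$ for all initial states in $L(x_0)$ and all disturbances in $\mathcal W$. A *lasso* $u_0\cdots u_{k-1}(u_k\cdots u_{k+P-1})^\omega$ has *length* $k+P$ and *period* $P$.

**Problem 1.** Fix $n$, $a$ and $\Phi$. Consider all systems satisfying Assumption 1 and (2), all interpretations of the propositions, and all $x_0$ from which a witness exists. Find the least $\mathrm{Len}_\Phi(\epsilon)$ such that there is always a correct lasso from $x_0$ of at most this length. Find the analogous bound $\mathrm{Per}_\Phi(\epsilon)$ for the period.

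Throughout,
$$N=\lceil a/\epsilon\rceil-1,\qquad \mathcal G=\epsilon\{1,\dots,N\}^n,$$
so $N$ is the largest integer with $N\epsilon<a$.

For the upper bounds, we round the witness to $\mathcal G$ and keep only its maximal points. For the lower bounds, we build systems in which a control fails unless it names an upper bound on the current state.

## IV. Upper Bounds

### A. Closing a Witness into a Lasso

Fix an automaton for $\Phi$. We define a graph on $\mathcal X\times Q$. It has an edge $(y,q)\to(y',q')$ with control $u$ if
$$f^*(y,u)\preceq y'\quad\text{and}\quad q\xrightarrow{\sigma}q'\ \text{ for some }\sigma\subseteq\ell(y).$$
An edge remains an edge, with the same control, if $y'$ is increased. An infinite path is *accepting* if its $Q$-component is an accepting run.

**Lemma 1.** The controls along an accepting path $(y_t,q_t)$ are correct from $y_0$.

*Proof.* Let $x'_t$ be a run under these controls with $x'_0\preceq y_0$. If $x'_t\preceq y_t$, then
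$$x'_{t+1}\preceq f^*(x'_t,u_t)\preceq f^*(y_t,u_t)\preceq y_{t+1}.$$
So $\ell(x'_t)\supseteq\ell(y_t)$ for all $t$. The word of the run therefore contains an accepted word letter by letter, and belongs to $\Phi$. ∎

**Lemma 2.** For every witness there is an accepting path $(y_t,q_t)$ with the same controls such that $y_0=x_0$, and $y_t\in\mathcal G$, $y_t\preceq x_t$ for $t\ge1$.

*Proof.* For $t\ge1$, put $z_t=f^*(x_{t-1},u_{t-1})$. By (2), $0\preceq z_t\preceq x_t-\epsilon\mathbf 1$. Define
$$y_{t,[i]}=\epsilon\max\{1,\lceil z_{t,[i]}/\epsilon\rceil\}.$$
Then $z_t\preceq y_t\preceq z_t+\epsilon\mathbf 1\preceq x_t$. Since $z_t\preceq(a-\epsilon)\mathbf 1$, we have $y_t\in\mathcal G$. Monotonicity gives $f^*(y_t,u_t)\preceq z_{t+1}\preceq y_{t+1}$. Finally, $\ell(x_t)\subseteq\ell(y_t)$, so any accepting run on the word of the witness serves as $(q_t)$. ∎

**Lemma 3.** Let an infinite path start before time $t_0$ and stay in $\mathcal G\times Q'$ from time $t_0$ on. There is an eventually periodic path with the same nodes before $t_0$, which from $t_0$ on visits at most $|Q'|M_n(N)$ nodes of $\mathcal G\times Q'$ and closes its loop at the first repetition.

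*Proof.* Let $S$ be the set of nodes visited from $t_0$ on. Order it by $(y,q)\le(y',q')$ if $q=q'$ and $y\preceq y'$. The set $S_{\max}$ of maximal nodes has at most $|Q'|M_n(N)$ elements.

Every node of $S_{\max}$ has an edge into $S$. By increasing the target, it has an edge into $S_{\max}$. Fix one such edge for each node. Redirect the edge that enters time $t_0$ into $S_{\max}$, and follow the fixed edges afterwards. ∎

**Theorem 1.** Suppose that Assumption 1 and (2) hold and that there is a witness from $x_0$. Let $Q$ be the state set of an automaton for $\Phi$. Then there is a correct lasso from $x_0$ with

1. length at most $1+|Q|N^n$, for a Büchi automaton;
2. period at most $|Q|M_n(N)$, for a co-Büchi automaton;
3. period at most $|Q|M_n(N)$ and length at most $1+|Q|M_n(N)$, for a safety automaton.

*Proof.* Start from the path of Lemma 2.

In case 1, some node of $\mathcal G\times Q'$ recurs infinitely often. Take a simple cycle through it in $\mathcal G\times Q$, and a shortest path within $\mathcal G\times Q$ from $(y_1,q_1)$ to this cycle. Together they have at most $|Q|N^n$ nodes.

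In case 2, apply Lemma 3 with a time $t_0\ge1$ from which the path stays in $\mathcal G\times Q'$. In case 3, apply it with $t_0=1$ and $Q'=Q$.

In each case the resulting path is accepting, and Lemma 1 applies. ∎

### B. Bounded-Global Formulas

Let $\phi=\varphi_b\wedge\mathbf G_{[\Delta,\infty)}\varphi_g$, where $\varphi_b$ has horizon at most $\Delta$ and $\varphi_g$ has horizon $h$. In [1], a *$\phi$-sequence* with parameters $T_0<T$ is a lasso of length $\Delta+h+T$ and period $T-T_0$.

**Corollary 1.** Suppose that Assumption 1 and (2) hold and that $\phi$ has a witness from $x_0$. Then there is a correct $\phi$-sequence from $x_0$ with
$$T\le h+1+\lambda^hM_n(N),\qquad\lambda=\min\{2^{n_\pi},N^n\}. \tag{3}$$
In particular, $T=O(\epsilon^{-(n-1)})$ for fixed $\phi$, $n$ and $a$.

*Proof.* The sequence $(y_t)$ of Lemma 2 satisfies $\phi$. For $t\ge\Delta+h$, let
$$q_t=\ell(y_{t-h})\cdots\ell(y_{t-1}).$$
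Consider the automaton on words of $h$ labels that may read $\sigma$ in state $q$ when the window $q\sigma$ satisfies $\varphi_g$. It then moves to $q\sigma$ with the first letter removed. The nodes $(y_t,q_t)$, $t\ge\Delta+h$, form a path for this automaton. From $t_0=\Delta+h+1$ on, $q_t$ takes at most $\lambda^h$ values.

Lemma 3 gives a sequence $(\tilde y_t)$, with controls, that agrees with $(y_t)$ before $t_0$. It therefore satisfies $\varphi_b$. By the definition of the edges, all its windows from time $\Delta$ on satisfy $\varphi_g$. The comparison in Lemma 1 shows that its controls are correct.

The sequence and its controls have period $P$ from a time $t_1\ge t_0$, where $t_1+P\le t_0+\lambda^hM_n(N)$. Take $T_0=t_1-\Delta$ and $T=T_0+P$. ∎

The proof uses the bound $x_t\preceq a\mathbf 1$ only for $t>\Delta$. With the constant given in its proof, the bound of [1] is $(N+1)^{n(h+1)}$. By (1), the right side of (3) is at most $h+1+N^{n(h+1)-1}$. So (3) is never larger, even for formulas with many predicates.

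**Remark 1.** The search in [1, Theorem 3] looks for a run of $f^*$ whose last window lies below an earlier one. Our sequence $\tilde y$ meets these conditions with the dynamics relaxed to $y_{t+1}\succeq f^*(y_t,u_t)$. Thus infeasibility of the relaxed search up to (3) excludes a witness.

The relaxation is needed. For $f^*(x)=x/2+1$ and $\phi=(x\le0)\wedge\mathbf G_{[1,\infty)}(x\le3)$, a witness exists for $\epsilon=1/2$ and $a=3$. Yet the only run of $f^*$ that satisfies $\phi$ is strictly increasing.

### C. A Weaker Margin

**Theorem 2.** In addition to Assumption 1, let $\mathcal X$ be closed, $\mathcal U$ a compact metric space, and $f^*$ continuous. Replace $\mathbf 1$ in (2) by $(1,\dots,1,0)^T$. If $\Phi$ has a safety automaton with state set $Q$ and a witness from $x_0$, then there is a correct lasso from $x_0$ of length at most $1+|Q|N^{n-1}$.

*Proof.* In Lemma 2, round only the first $n-1$ components, and take the last component of $y_t$ from $x_t$. This again gives an accepting path.

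Let the *class* of a time $t\ge1$ consist of $q_t$ and the first $n-1$ components of $y_t$. There are at most $|Q|N^{n-1}$ classes. For each class $c$ that occurs, let $q_c$ be its automaton state and $\bar y_c$ the componentwise supremum of its points $y_t$.

Choose times $t_j$ in class $c$, with repetitions allowed, such that $y_{t_j}\to\bar y_c$. After passing to a subsequence, $u_{t_j}\to u$, and both the letter $\sigma$ read at $t_j$ and the class $c'$ of $t_j+1$ are constant. Continuity gives $f^*(\bar y_c,u)\preceq\bar y_{c'}$. Closedness of the propositions gives $\sigma\subseteq\ell(\bar y_c)$.

Hence every node $(\bar y_c,q_c)$ has an edge to a node of the same form. So does $(x_0,q_0)$. Follow these edges until a node repeats, and apply Lemma 1. ∎

**Example 1.** Two components without margin can rule out all lassos. Let $\theta\in(0,1)$ be irrational, $u\in\{0,1\}$, and
$$x_{[1]}^+=\max\{0,x_{[1]}+\theta-u\},\qquad x_{[2]}^+=\max\{0,x_{[2]}-\theta+u\}.$$
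Let every other component be set to the disturbance, and require $\mathbf G(x\preceq\mathbf 1)$.

Start with $(x_{[1]},x_{[2]})=(0,1)$ and use $u=1$ exactly when $x_{[1]}+\theta\ge1$. Then $x_{[1]}+x_{[2]}=1$ forever, so there is a witness. A lasso has a rational mean control, and therefore makes one of the two components unbounded.

## V. Lower Bounds

In this section $n\ge2$. All lower bounds come from one construction.

### A. A Family of Systems

Put $\delta=a/N>\epsilon$. Take a finite set $V$, a successor map $v\mapsto v^+$ on $V$, and points $\xi_v\in\delta\{0,\dots,N-1\}^n$. Let $\mathcal X=[0,3a]^n$, $\mathcal U=V$, $\mathcal W=\{0\}$, $w_p^*=\epsilon$, and
$$f(x,v,w)=\xi_{v^+}+\Big(2a\min\Big\{1,\frac{e(x,\xi_v+\epsilon\mathbf 1)}{\delta-\epsilon}\Big\}+w\Big)\mathbf 1. \tag{4}$$
This system is continuous and piecewise affine in $x$, and satisfies Assumption 1 and (2). We say that a run *fails* when it enters $\mathcal F=\{x:x\succeq2a\mathbf 1\}$.

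**Lemma 4.** System (4) has the following properties.

1. From $\xi_{v_0}$, the controls $v_{t+1}=v_t^+$ give the perturbed run $x_t=\xi_{v_t}+\epsilon\mathbf 1\preceq a\mathbf 1$ for $t\ge1$.
2. If $\xi_v\preceq\xi_{v'}$, then $f^*(\xi_v,v')=\xi_{(v')^+}$. Otherwise $f^*(\xi_v,v')\in\mathcal F$. No run leaves $\mathcal F$.
3. From any initial state, a run that never fails has $\xi_{v_t^+}\preceq\xi_{v_{t+1}}$ for all $t$.

*Proof.* In part 1, the term $e$ vanishes at every step, and $\xi_v\preceq(a-\delta)\mathbf 1$.

In part 2, if $\xi_v\not\preceq\xi_{v'}$, some component of $\xi_v$ exceeds that of $\xi_{v'}$ by at least $\delta$. Then $e\ge\delta-\epsilon$. On $\mathcal F$, we have $e\ge a\ge\delta-\epsilon$.

Part 3 follows from $x_{t+1}\succeq\xi_{v_t^+}$, part 2 and monotonicity. ∎

To assign labels, take $1\le K\le N$, put $m=\lfloor N/K\rfloor$, and define the boxes
$$B_k=\delta\big(\{0,\dots,m-1\}^n+m(k,K-1-k,0,\dots,0)\big),\qquad 0\le k<K. \tag{5}$$
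Points in different boxes are incomparable. Let $b_k$ be the largest point of $B_k$ plus $\epsilon\mathbf 1$. Since $\delta>\epsilon$, a point of $B_j$ or $B_j+\epsilon\mathbf 1$ lies in $L(b_k)$ exactly when $j=k$. No point of $\mathcal F$ lies in $L(b_k)$.

### B. Invariance and the Horizon

**Theorem 3.** Let $n\ge2$ and $0<\epsilon<a$.

1. For the formula $\mathbf G(x\preceq a\mathbf 1)$, the worst-case period is exactly $M_n(N)$. There is a system with a witness that needs this period from every initial state. For a prescribed initial state, two control values suffice to attain the bound.
2. Let $h\ge1$ and $N\ge2$. There are a formula $\mathbf G\varphi_g$ with two predicates and horizon $h$, a system, and an initial state with a witness, such that every correct lasso has period at least $2^{h-1}M_n(\lfloor N/2\rfloor)$.

*Proof.* 1) The upper bound is Theorem 1 with a one-state automaton.

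For the lower bound, let $V$ be a cycle of length $M=M_n(N)$, and let the points $\xi_v$ enumerate a largest antichain. Lemma 4 provides a witness. It also forces $v_{t+1}=v_t^+$ for every correct sequence, from any initial state. The period is therefore at least $M$.

For two controls, we may assume $M\ge2$. Give $v_0$ the color 1 and all other elements of $V$ the color 0. For each color, take the componentwise minimum of the maps (4) over the elements of that color. At $\xi_v$ or $\xi_v+\epsilon\mathbf 1$, all maps except that of $v$ take values in $\mathcal F$. So the witness survives, and the only correct sequence from $\xi_{v_0}$ is $(1\,0^{M-1})^\omega$.

2) Use (5) with $K=2$. Put $c=(m-1)\delta+\epsilon$, and let $\pi_0=(x_{[1]}\le c)$ and $\pi_1=(x_{[2]}\le c)$. Points of $B_k$ and $B_k+\epsilon\mathbf 1$ satisfy $\pi_k$ only, and points of $\mathcal F$ satisfy neither predicate.

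Let $s$ be a binary de Bruijn word of order $h$. This is a cyclic word of length $2^h$ that contains each word of length $h$ once. Define
$$\varphi_g=\bigvee_{j=0}^{2^h-1}\ \bigwedge_{k=0}^{h}\mathbf F_{[k,k]}\,\pi_{s_{j+k}}.$$

Let $J\ge M_n(m)/2$ be the largest odd integer not exceeding $M_n(m)$. Fix an antichain in $\{0,\dots,m-1\}^n$ indexed by $\mathbb Z_J$. Take $V=\mathbb Z_{2^h}\times\mathbb Z_J$ and $(j,i)^+=(j+1,i+1)$. Place $\xi_{(j,i)}$ at the $i$th antichain position in $B_{s_j}$. Lemma 4 gives a witness from $\xi_{(0,0)}$.

A correct run never fails. The points $\xi_v$ form an antichain, so $x_t=\xi_{v_t}$ at every step and the index $i$ advances by one modulo $J$. The sequence of boxes has only windows of length $h+1$ that occur in $s$. It is therefore a shift of $s^\omega$, with least period $2^h$. Both the index and the box are functions of the control, so the period is a multiple of $2^hJ$. ∎

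### C. Classification of Specifications

**Theorem 4.** Fix $n\ge2$, $a>0$ and a nonempty specification $\Phi$. As $\epsilon\to0$, the solution of Problem 1 is as follows, with constants depending on $n$, $a$ and $\Phi$.

| Class of $\Phi$ | Example | $\mathrm{Len}_\Phi$ | $\mathrm{Per}_\Phi$ |
|---|---|---|---|
| safety and guarantee | $\mathbf F_{[0,5]}\pi$ | $\Theta(1)$ | $1$ |
| safety, not guarantee | $\mathbf G\pi$ | $\Theta(\epsilon^{-(n-1)})$ | $\Theta(\epsilon^{-(n-1)})$ |
| guarantee, not safety | $\mathbf F\pi$ | $\Theta(\epsilon^{-n})$ | $1$ |
| persistence, neither safety nor guarantee | $\mathbf{FG}\pi$ | $\Theta(\epsilon^{-n})$ | $\Theta(\epsilon^{-(n-1)})$ |
| not persistence | $\mathbf{GF}\pi$ | $\Theta(\epsilon^{-n})$ | $\Theta(\epsilon^{-n})$ |

*Proof.* *Upper bounds.* If $\Phi$ is open, the word of the witness has a prefix all of whose extensions are in $\Phi$. Use the controls of the witness along this prefix and a constant control afterwards. The resulting runs stay below the witness along the prefix, so this lasso is correct. If $\Phi$ is also closed, compactness bounds the length of the prefix in terms of $\Phi$ alone. The other upper bounds follow from Theorem 1 and (1).

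*Choice of words.* It remains to prove three lower bounds. In each case we choose finite words $\alpha,\beta,\gamma$ with $\beta$ nonempty.

- **(a) $\Phi$ is not open.** By (F1), some word $\alpha\beta^\omega$ lies in $\Phi$ but not in its interior. Every prefix of this word has an extension outside $\Phi$. By Definition 1, its extension by $\emptyset^\omega$ is then outside $\Phi$. Let $\gamma$ be empty.
- **(b) $\Phi$ is not closed.** By (F1), some word $\alpha\beta^\omega$ lies in the closure of $\Phi$ but not in $\Phi$. Let $\gamma$ be the single letter containing all propositions. By Definition 1, $\alpha\beta^j\gamma^\omega\in\Phi$ for every $j$.
- **(c) $\Phi$ is not a persistence property.** Take the words in (F3).

*Construction.* Let $\alpha\beta\gamma=\sigma_0\cdots\sigma_{K-1}$, let $\epsilon$ be small enough that $N\ge K$, and use the boxes (5). Interpret a proposition $\pi$ as the union of the sets $L(b_k)$ with $\pi\in\sigma_k$. Points of $B_k$ and $B_k+\epsilon\mathbf 1$ then have label $\sigma_k$, and points of $\mathcal F$ have label $\emptyset$.

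In case (a), let $r_1,\dots,r_J$ enumerate a largest antichain of $\{0,\dots,m-1\}^n$. In cases (b) and (c), let them enumerate this whole grid in order of nonincreasing coordinate sum. In these two cases, $J=m^n$ and
$$r_i\preceq r_j\ \Longrightarrow\ j\le i. \tag{6}$$

Let $V$ be the set of positions in $\alpha\beta^J\gamma$. Each position is placed in the box of the corresponding position of $\alpha\beta\gamma$. Positions in $\alpha$ and $\gamma$ use the lowest point of their box. Positions in the $i$th copy of $\beta$ use the offset $\delta r_i$ from that point, and are said to have *index* $i$.

The successor of a position is the next position. In case (b), the last position is its own successor. In cases (a) and (c), it is followed by the beginning of the first copy of $\beta$. We start at the point of the first position.

By Lemma 4, the perturbed system has a run with word $\alpha\beta^\omega$, $\alpha\beta^J\gamma^\omega$ or $\alpha(\beta^J\gamma)^\omega$, respectively. This run is a witness.

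Now consider a run of the unperturbed system. Until it fails, each control is placed at or above the current state, and hence in the same box. After failure, all labels are $\emptyset$.

*Case (a).* A failing run has a word consisting of a prefix of $\alpha\beta^\omega$ followed by $\emptyset^\omega$. This word is outside $\Phi$, so a correct run never fails. The points $\xi_v$ form an antichain, which forces $v_{t+1}=v_t^+$. Thus $\mathrm{Per}_\Phi\ge M_n(m)$.

*Cases (b) and (c).* When the run enters $\beta$ at the start or after $\gamma$, its index is 1. By (6), the control then has index 1, and the index of the control increases by at most one per step. The run can enter $\gamma$ only after a control of index $J$. Each such passage to $\gamma$ therefore uses at least $J$ distinct controls.

In case (b), a run that never enters $\gamma$ has a word contained letter by letter in $\alpha\beta^\omega$, so it violates $\Phi$. A correct lasso thus uses at least $J$ distinct controls, and $\mathrm{Len}_\Phi\ge m^n$.

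In case (c), a run that enters $\gamma$ finitely often has a word contained letter by letter in a word of $\alpha\{\beta,\gamma\}^*\beta^\omega$. It also violates $\Phi$. Hence every tail of a correct sequence uses at least $J$ distinct controls, and $\mathrm{Per}_\Phi\ge m^n$.

Since $m=\Theta(1/\epsilon)$ and $\mathrm{Len}_\Phi\ge\mathrm{Per}_\Phi$, these bounds and (1) complete the table. ∎

## VI. Fixed Systems Near a Critical Disturbance

The systems of Sec. V depend on $\epsilon$. We now fix the dynamics and the specification, and let the disturbance approach a level at which a witness exists.

### A. Lower Bounds

Put $d=n-1$ and
$$\iota(z)=\Big(1+z_{[1]},\ \dots,\ 1+z_{[d]},\ n-\sum_i z_{[i]}\Big),\qquad z\in[0,1]^d.$$
The components of $\iota(z)$ lie in $[1,n]$ and sum to $2n-1$. Given a compact relation $R\subseteq[0,1]^d\times[0,1]^d$, let $\mathcal U=R$, $\mathcal X=[0,2n]^n$, and
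$$f(x,(z,z'),w)=\iota(z')+\big(\tfrac12e(x,\iota(z))-1+w\big)\mathbf 1. \tag{7}$$
We take $\mathcal W=[0,1-\epsilon]$, $w_p^*=1$, $a=n$, and the specification $\mathbf G(\mathbf 1^Tx\le2n-1)$. The map (7) is continuous. In $x$, it is monotone, convex, and $\frac12$-Lipschitz for the maximum norm.

**Lemma 5.** Every infinite path $\zeta_0,\zeta_1,\dots$ of $R$ gives a witness from $\iota(\zeta_0)$. Every correct control sequence $(z_t,z'_t)$, from any initial state, satisfies
$$\|z'_t-z_{t+1}\|_\infty\le3n\epsilon.$$
If the initial state is $\iota(\zeta_0)$, then also $\|\zeta_0-z_0\|_\infty\le3n\epsilon$.

*Proof.* The controls $(\zeta_t,\zeta_{t+1})$ give the perturbed run $\iota(\zeta_t)$.

Under $w^*=1-\epsilon$, we have $x_{t+1}=\iota(z'_t)+(e_t/2-\epsilon)\mathbf 1$, where $e_t=e(x_t,\iota(z_t))$. The specification forces $e_t\le2\epsilon$ for all $t$. Hence
$$\iota(z'_t)-\epsilon\mathbf 1\preceq x_{t+1}\preceq\iota(z_{t+1})+2\epsilon\mathbf 1.$$
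The components of $\iota(z'_t)-\iota(z_{t+1})$ are at most $3\epsilon$ and sum to zero, which gives the first bound. The second follows in the same way from $e_0\le2\epsilon$. ∎

**Theorem 5.** The following systems of the form (7) exist, with $R$ independent of $\epsilon$.

1. For $n\ge2$, there is a system with a witness such that, for all small $\epsilon$ and from every initial state, each correct lasso has period at least $c_n\big(\epsilon\log^2(1/\epsilon)\big)^{-(n-1)}$, where $c_n>0$.
2. For $n\ge3$ and $\nu>0$, there is a system in which $R$ is a finite union of rational polytopes, with the following property. For each small $\epsilon$, some initial state has a witness but no correct lasso of period less than $\epsilon^{-(n-2-\nu)}$.

*Proof.* 1) Let $l_k=2^{-k}/(k+1)$. Encode a sequence $s_1,s_2,\dots\in\{0,1\}^d$ by
$$z=\sum_{k\ge1}(l_{k-1}-l_k)s_k\in[0,1]^d.$$
Two sequences that differ among their first $k$ terms have codes at distance at least
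$$g_k=l_{k-1}-2l_k=\frac{2^{1-k}}{k(k+1)},$$
because $g_k$ is decreasing. Read each $s_k$ as a digit in base $2^d$, with $s_1$ least significant. Let $R$ be the graph of addition of one with carry. It is compact and has infinite paths.

If $3n\epsilon<g_k$, Lemma 5 shows that the first $k$ digits of $z_t$ advance by one modulo $2^{dk}$ at every step. The period is then a multiple of $2^{dk}$. The largest such $k$ satisfies $k=O(\log(1/\epsilon))$ and $g_{k+1}\le3n\epsilon$. This gives the stated bound.

2) *A counter.* Consider a machine with a finite control and $d$ stacks over the digits $\{1,\dots,b\}$. The first $n-2$ stacks hold $k$ digits each, and the last is initially empty. In one *round*, the machine handles each data stack in turn. It moves the stack to the last stack while propagating a carry, and then moves it back.

A round adds one modulo $b^{k(n-2)}$ and takes $\tau=2(n-2)(k+1)$ steps. Every stack is empty at some time in each round, and no stack has height above $k$. The program does not depend on $k$.

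*Encoding.* Let $B=2b+2$. Encode a stack $s_1s_2\cdots$, listed from the top, by $\sum_j2s_jB^{-j}$. A stack with top digit $j$ has its code in $I_j=[2j/B,(2j+1)/B]$. The empty stack has its code in $I_0=\{0\}$. These sets are at distance at least $1/B$ from one another. Pushing $j$ is the map $z\mapsto(z+2j)/B$, and popping $j$ is its inverse.

Represent the $S$ control states by translates of the unit cube along the first axis, separated by gaps of length one. Each instruction is an affine map on a product of sets $I_j$ in one cube. Let $R$ be the union of the graphs of these maps, scaled by $1/(2S)$. In unscaled coordinates, the jumps in Lemma 5 have size at most $\eta=6nS\epsilon$.

*Error bound.* Start from the image under $\iota$ of the scaled code of the initial configuration. Lemma 5 gives a witness. Choose $k$ maximal with
$$2\tau B^k\eta<1/B. \tag{8}$$
Consider any correct control sequence. We show by induction that $z_t$ lies in the domain of the instruction that the machine executes at time $t$.

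For a stack of current height $j$, let $E$ be $B^j$ times the distance between its true code and the corresponding component of $z_t$. Applying the right instruction leaves $E$ unchanged. A jump increases $E$ by at most $B^k\eta$. Moreover, $E=0$ whenever the stack is empty and $z_t$ lies in the right domain, because $I_0$ is a single point.

Thus at most $2\tau$ jumps accumulate, and (8) gives $E<1/B$. The point $z_t$ lies in some instruction domain, and distinct domains are at distance at least $1/B$. So it lies in the right one, which completes the induction.

*Counting.* At the start of a round, distinct counter values have codes at distance at least $B^{-k}$, while the errors are below $B^{-k-1}$. Every tail of the control sequence therefore contains at least $b^{k(n-2)}$ distinct controls.

Maximality of $k$ gives $B^k\ge c/(\epsilon\log(1/\epsilon))$ for a constant $c>0$. Since $\log b/\log B\to1$ as $b\to\infty$, a sufficiently large fixed $b$ proves the claim. ∎

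The system in part 2 is piecewise affine with a polyhedral control set. It thus has a mixed-logical dynamical description, as used in [1], whose size is independent of $\epsilon$.

### B. Concave Dynamics with Finitely Many Controls

**Theorem 6.** Let $\mathcal X=\mathbb R^n_+$, let $\mathcal U$ be finite, and let $f_p=g+\kappa\mathbf 1$ with $\kappa>0$. Suppose that $g$ is nonnegative and monotone in $x$, and that $g(sx,u)\preceq s\,g(x,u)$ for all $s\ge1$. Fix a bounded run of $f_p$ from $x_0$ that satisfies a persistence specification.

Then there is a function $P(\epsilon)=\epsilon^{-o(1)}$ such that every system satisfying Assumption 1 and (2) with this $f_p$ has a correct lasso from $x_0$ of period at most $P(\epsilon)$.

The condition on $g$ holds whenever $g$ is nonnegative, monotone and concave in $x$. This includes $f_p(x,u)=A_ux+b_u$ with nonnegative matrices $A_u$ and strictly positive vectors $b_u$. The theorem bounds the period only, not the initial segment.

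*Proof.* We have $\kappa\mathbf 1\preceq x_t\preceq a\mathbf 1$ for $t\ge1$ and some $a$. Put $\theta=1-\kappa/a$. If $x\preceq(1+r)x_t$ with $r\ge0$, then
$$f_p(x,u_t)\preceq(1+r)x_{t+1}-r\kappa\mathbf 1\preceq(1+r\theta)x_{t+1}.$$
For all $s,t\ge1$, we have $x_s\preceq(1+a/\kappa)x_t$. If the $k$ controls starting at $s$ and at $t$ agree, iteration gives
$$x_{s+k}\preceq x_{t+k}+(a^2/\kappa)\theta^k\mathbf 1.$$
For $k=\lceil(a/\kappa)\ln(a^2/(\kappa\epsilon))\rceil$, the last term is at most $\epsilon\mathbf 1$.

Let $(q_t)$ be an accepting co-Büchi run on the labels of $(x_t)$, with $q_t\in Q'$ for $t\ge t_0\ge1$. The nodes $(x_t,q_t)$ form a path in the graph of Sec. IV. Consider the infinite word with letters $(u_t,q_{t+1})$, $t\ge t_0$.

Suppose that the $k$ letters preceding times $s$ and $t$ coincide. Then $q_s=q_t$, and
$$f^*(x_{s-1},u_{s-1})\preceq x_s-\epsilon\mathbf 1\preceq x_t.$$
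So the edge entering time $s$ can be redirected to time $t$.

Form a directed graph whose vertices are the factors of length $k$ of this word, with an edge $v\to v'$ when $vv'$ is a factor. Take a cycle of length $j$. For each of its edges, choose an occurrence of $vv'$ and follow the run along $v'$. The redirections join these pieces into a cycle of length $jk$ in $\mathcal X\times Q'$, which the run reaches from $x_0$. By Lemma 1, there is a correct lasso of period $jk$.

It remains to find a short cycle, for which we use the argument of [15]. Let $C(k)$ count the factors of length $k$. This function is submultiplicative, so
$$H=\lim_k\frac{\ln C(k)}k=\inf_k\frac{\ln C(k)}k.$$
Suppose that there is no cycle of length at most $j$. A walk with $j$ vertices then has distinct vertices, and they induce an acyclic subgraph. An acyclic graph has at most one Hamiltonian path, so the walk is determined by its set of vertices. Hence
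$$\exp(Hjk)\le C(jk)\le\binom{C(k)}{j}\le\big(3C(k)/j\big)^j.$$
This gives $j\le3C(k)\exp(-Hk)=\exp(o(k))$. There is thus a cycle of length $\exp(o(k))$. Since $k=\Theta(\log(1/\epsilon))$, the period is $\epsilon^{-o(1)}$. ∎

## VII. Application to Traffic Management

The traffic model of [1] is monotone on a lower set of congestion-free states, and its specification keeps the state in this set. The proofs of Theorem 1 and Corollary 1 use monotonicity only below states of the witness, so they apply when the demand has a margin on every link. For the case study in [1], with $n=53$ and $h=3$, the exponent drops from 212 to 52.

This bound is still too large for exhaustive search. However, an exponent that grows linearly with $n$ is unavoidable within the traffic model itself.

Consider an isolated intersection with two approaches $A$ and $B$, whose queues follow
$$x^+_{[l]}=x_{[l]}-s_{[l]}\min\{x_{[l]},1\}+w_{[l]},\qquad l\in\{A,B\}.$$
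The signals $s_{[l]}\in\{0,1\}$ satisfy $s_{[A]}+s_{[B]}\le1$, and the value 1 means green.

**Proposition 1.** Let $n$ be even and $\epsilon$ small enough in terms of $n$. There is a network of $n/2$ such intersections, with upper limits on the queues as its specification, that has a witness with $a=2$ and for which every correct lasso has period at least $(16\epsilon)^{-n/4}$.

*Proof.* Take an integer $r\ge2$ with $r(r+1)\epsilon<1$. At one intersection, require $x_{[A]}\le1$ and $x_{[B]}\le2-2/r$. Let the perturbed demands be $1/r$ and $1-1/r$, and let the maximal demands of the original system be smaller by $\epsilon$.

Start at $(1,1-1/r)$. Give one green step to $A$ and then $r-1$ green steps to $B$. The perturbed system returns to its initial state within the limits, so there is a witness.

Now apply the original maximal demands, and consider times $t\ge1$, when each queue is at least its demand. If $A$ is red for $r$ consecutive steps, its queue reaches at least $(r+1)(1/r-\epsilon)>1$. If $B$ is red at two times $j\le r-1$ apart, its queue reaches at least
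$$(j+2)(1-1/r-\epsilon)-(j-1)\ge2-1/r-(r+1)\epsilon>2-2/r.$$
A green step for $A$ is a red step for $B$. So every window of $r$ steps contains exactly one green step for $A$, and the period is a multiple of $r$.

For small $\epsilon$, the interval $[\frac14\epsilon^{-1/2},\frac12\epsilon^{-1/2}]$ contains $n/2$ distinct primes, by the prime number theorem. Use them as the values of $r$. The period of the network is a multiple of their product. ∎

## VIII. Conclusion and Future Work

For monotone systems with a maximal disturbance and a bounded witness of margin $\epsilon$, we determined the worst-case length and period of open-loop strategies in dimension $n\ge2$. The exponent for bounded-global formulas is at most $n-1$ and is attained. For general $\omega$-regular specifications that favor small states, the exponents depend only on the safety, guarantee and persistence classes.

Two gaps remain for safety in restricted classes of systems. For fixed piecewise affine systems, our bounds place the worst exponent between $n-2$ and $n-1$. For signalized traffic networks with an even number of links, they place it between $n/4$ and $n-1$.
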